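# A cartel-fringe model with finitely many firms extracting from a common deposit: a reserve threshold between price taking and collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the small firms in a nonrenewable resource market really are price takers. A cartel faces $N$ identical firms that pump from one deposit. Demand is linear up to the price of a substitute, the capacity of the fringe lies in an explicit range, and the cartel moves first in each of a sequence of short periods. We consider all subgame perfect equilibria in pure strategies with public lotteries. The answer changes at the level of reserves at which deterring the fringe becomes profitable. Below it, for large but finite $N$, the equilibrium outcome is unique, and it is exactly the Stackelberg outcome of the model with a continuum of firms. Above it, if the stock of the fringe is below an explicit bound and a nondegeneracy condition holds, we prove a folk theorem which is uniform in $N$. In that region, joint output cuts by the cartel and the fringe are self-enforcing however many firms there are, so equilibria need not converge to those of the continuum model.

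**Keywords:** nonrenewable resources, cartel and fringe, common pool, subgame perfect equilibrium, folk theorem

## 1 Introduction

Cartel-fringe models of the oil market rest on one premise: a small producer takes the price as given. If small producers share a deposit, they are also expected to be myopic, since oil left in the ground goes to the neighbors. Both properties hold for a continuum of firms. Actual firms, however, are finitely many, and each can respond to what the others have done. It is then a question whether the continuum describes their equilibria.

The cartel-fringe model is due to Salant (1976). Gilbert (1978) and Newbery (1981) have made the cartel a leader. Groot et al. (2003) and, recently, Benchekroun et al. (2026) have studied feedback Stackelberg equilibria. Benchekroun and Withagen (2012) have tested the premise for separate deposits. They have found that the closed-loop Nash outcome with many fringe firms does not approach the price-taking outcome. For a common deposit without a leader, Reinganum and Stokey (1985) have shown that the outcome depends on the period of commitment. Wiszniewska-Matyszkiel and Wrona (2025), henceforth WW, have combined a leader with a continuum of capacity-constrained firms on a common deposit. They have derived myopia of the fringe and compared three kinds of cartel policy: to deter, to share and to wait.

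General theory does not decide whether the equilibrium of WW survives with finitely many firms. Under perfect monitoring, small players can remain strategically relevant (Green, 1980; Levine and Pesendorfer, 1995), and convergence theorems typically use noise (Pai et al., 2014; Lacker, 2018; Cardaliaguet et al., 2018). On the other hand, depletion acts like a last period, from which cooperation may unravel. In finitely repeated games, unraveling depends on whether the stage game has several equilibrium payoffs (Benoît and Krishna, 1985). In our game there is no fixed stage game, and the players themselves determine the horizon.

In this paper, we show that both unraveling and collusion occur in the same market, and we locate the boundary between them. It is the curve of reserves at which the cartel starts to prefer deterring a competitive fringe to sharing the market with it. Under assumption (1) below, for many firms and short periods, we obtain two results.

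- **Below the curve**, every subgame perfect equilibrium in pure strategies yields exactly the continuum outcome (Theorem 3). Thus, price taking and myopia require neither a continuum nor a restriction to open-loop or Markov strategies.
- **Above the curve**, at the states we call regular, equilibria approximate every extraction agreement which ends above the curve and which both sides always weakly prefer to market sharing (Theorem 5). Regularity consists of a bound on the stock of the fringe and a nondegeneracy condition. Within that bound, regular states come arbitrarily close to every point of the curve. Under an explicit inequality, they fill the region above it (Proposition 4).

Section 2 defines the game and Section 3 discusses its assumptions. Section 4 contains the results and a numerical illustration, and Section 5 concludes. Tools and longer proofs are in the Appendix.

## 2 Formulation of the model

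The state is $s=(X,Y)$, where $X$ is the stock of the cartel and $Y$ is the common stock of the fringe. The cartel extracts at a rate $q\in[0,M^c]$ and has unit cost $c$. Each of $N$ fringe firms extracts at a rate $q^i\in[0,M/N]$ and has unit cost $k$. With $Q=\sum_iq^i$, we have $\dot X=-q$ and $\dot Y=-Q$. The price is
$$p=P(q+Q),\qquad P(z)=\min\{\alpha-\beta z,\,b\},$$
where $b$ is the cost of a renewable substitute, $\beta>0$ and $c<k<b<\alpha$. The payoffs are $\int_0^\infty e^{-rt}(p-c)q\,dt$ and $\int_0^\infty e^{-rt}(p-k)q^i\,dt$, with $r>0$.

Let $q_D=(\alpha-k)/\beta$ be the output that brings the price down to $k$, and let $a=\alpha-\beta M$. Throughout, we assume that $M^c>q_D$ and
$$2k-c<a<2b-k.\tag{1}$$

Fix $\Lambda\ge r(b-c)/(2\beta)$. The game $\mathcal G(N,\Delta)$ is played in periods. Each period proceeds as follows.

1. Everybody observes the past and the outcome of a public lottery.
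2. The cartel commits to a *schedule*, that is, a nonincreasing $\Lambda$-Lipschitz function $q:[0,\Delta]\to[0,M^c]$. If $X=0$, then $q=0$.
3. The fringe firms observe the schedule and simultaneously choose constant rates.
4. Extraction goes on until time $\Delta$ has elapsed or a nonempty deposit runs dry.

Once $Y=0$, the cartel follows its optimal monopoly path. We write $\delta=e^{-r\Delta}$.

**Definition 1.** An *equilibrium* consists of a lottery with finitely many outcomes after each history, and of pure history-dependent strategies which form a Nash equilibrium in every subgame.

## 3 Discussion of the assumptions and of the solution concept

Demand, costs and capacity constraints have the same form as in WW. We replace their continuum with $N$ identical firms, and we let the cartel commit for only one period. Equilibria need not be symmetric.

The first inequality in (1) says that a cartel which accommodates the fringe keeps the price above $k$. The second ensures that, whenever deterrence is worth considering, accommodation starts at a price below $b$. It is weaker than the condition $a<b$ in Section 2 of WW.

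A schedule differs from a constant by $O(\Delta)$. We allow this drift, and we end a period at depletion, so that the continuum outcome is exactly feasible. These conventions matter. Uniqueness obtained by backward induction can be sensitive to small perturbations (Radner, 1980), and we do not claim it for other timings or for approximate equilibria. Likewise, the equilibria that we construct above the threshold are exact.

From the continuum model, we use only the reaction of the fringe (WW, Proposition 1). While $Y>0$, it extracts $Q=M$ if $p>k$, and it extracts nothing if $q\ge q_D$.

## 4 Analysis

### 4.1 The sharing path and the threshold

For a shadow price $z\ge0$ and $j\in\{0,1\}$, put
$$\pi_j(z)=\max_{q\ge0}\,\bigl(P(q+jM)-c-z\bigr)q .$$
A maximizer, unique unless $z=b-c$, is
$$q_j(z)=\max\Bigl\{\frac{\alpha-j\beta M-c-z}{2\beta},\ \frac{\alpha-b}{\beta}-jM,\ 0\Bigr\}\quad\text{for }z\le b-c,$$
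and $q_j(z)=0$ for $z>b-c$. The functions $q_j$ are nonincreasing and $\pi_j'=-q_j$. By (1),
$$q_1\le q_0\le q_1+M<q_D,\qquad p_1(z):=P(q_1(z)+M)=\min\Bigl\{\frac{a+c+z}2,a,b\Bigr\}>k .$$

On the *sharing path* from $s$, the fringe extracts $M$ until $L=Y/M$. The cartel extracts $q_1(xe^{rt})$ before $L$ and $q_0(xe^{rt})$ afterwards. Here $x=x(s)$ and $y=xe^{rL}$ are determined by
$$rX=\int_x^y q_1(z)\frac{dz}z+\int_y^\infty q_0(z)\frac{dz}z .\tag{2}$$
For fixed $L$, the right-hand side has derivative $-\sigma/x$ in $x$, where
$$\sigma=q_1(x)+q_0(y)-q_1(y)<q_D .$$
We have $\sigma>0$ as long as the right-hand side is positive, and that side tends to infinity as $x\to0$. So, for $X>0$, there is a unique solution $x\in(0,b-c)$. For $X=0$, the cartel extracts nothing. Waiting is the special case $q_1(x)=0$.

Let $V(s)$ and $v(s)$ be the payoffs of the cartel and of the whole fringe on the sharing path. Define the *excess flows*
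$$h(s;q,Q)=(P(q+Q)-c)q-qV_X-QV_Y-rV,$$
$$g(s;q,Q)=(P(q+Q)-k)Q-qv_X-Qv_Y-rv,$$
wherever the derivatives exist. Along any path on which both stocks are positive before time $\tau$,
$$\int_0^\tau e^{-rt}(p-c)q\,dt+e^{-r\tau}V(s(\tau))-V(s(0))=\int_0^\tau e^{-rt}h\,dt .\tag{3}$$
The analogous identity holds for $v$ and $g$ where $v$ is $C^1$. The *gain from deterrence* is
$$G(s):=h(s;q_D,0),$$
and the *threshold* is the curve $\Gamma=\{G=0\}$. Finally, $R(q)=\min\{M,(q_D-q)^+\}$ is the competitive supply of the fringe.

**Lemma 1.** *Let $X>0$ and $\nu=e^{-rL}(\pi_0(y)-\pi_1(y))/M$.*

(a) *The sharing path is the only optimal response to a fringe that extracts $M$ until $L$. The function $V$ is $C^1$, Lipschitz and concave in $X$, with $V_X=x$ and $V_Y=-\nu\le0$. Moreover,*
$$h=(P(q+Q)-c-x)q-\pi_1(x)-\nu(M-Q),$$
$$G=(k-c-x)q_D-\pi_1(x)-e^{-rL}\bigl(\pi_0(y)-\pi_1(y)\bigr).\tag{4}$$

(b) *The function $v$ is Lipschitz on $\mathbb R_+^2$, and $0\le v(0,Y)-v(s)\le\beta M E(s)$, where $E(s)=\int_0^Lq_1(xe^{rt})dt$.*

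(c) *$G$ is strictly increasing in $X$ and nondecreasing in $Y$.*

(d) *Let $\gamma_1=(p_1(0)-k)^2/\beta$. Then $h(s;q,M)\le0$ for all $q$, and $h(s;q,M)\le-\gamma_1$ for $q\ge q_D-M$. The function $q\mapsto h(s;q,R(q))$ is affine on $[q_D-M,q_D]$, and its slope is at most $-\beta M$ beyond $q_D$. Where $P(q+Q)\le k$, the function $h$ is affine in $Q$ and $h\le\max\{G,-\gamma_1\}$.*

*Proof.* See Appendix A.1. ∎

**Proposition 2.** *In the continuum model, the sharing path is the only Stackelberg outcome if $G(s_0)<0$. It is not a Stackelberg outcome if $G(s_0)>0$.*

*Proof.* While $Y>0$, either $Q=M$ or $p\le k$. If $G(s_0)<0$, then Lemma 1(c,d) gives $h\le0$ in the first case and $h<0$ in the second. The claim follows from (3) and Lemma 1(a). If $G(s_0)>0$, then by (3) a short spell of deterrence followed by sharing yields more than $V(s_0)$. ∎

### 4.2 Below the threshold: the fringe has to be a price taker

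**Theorem 3.** *For every $\rho>0$ there are $N_0$ and $\Delta_0>0$ with the following property. If $N\ge N_0$, $\Delta\le\Delta_0$ and $G(s_0)\le-\rho$, then $\mathcal G(N,\Delta)$ has an equilibrium from $s_0$, and the outcome of every equilibrium is the sharing path.*

*Proof.* See Appendix B.1. ∎

The number $N_0$ does not depend on $\Delta$. So, even arbitrarily fast retaliation sustains no restraint. Since the firms can postpone depletion forever, the proof uses induction on reserves instead of time.

### 4.3 Above the threshold: a folk theorem

The function $A(z)=(k-c-z)q_D-\pi_1(z)$ is strictly decreasing, and $G\le A(x)$. If $A(0)\le0$, then $G<0$ at all states. Otherwise, let $x_A\in(0,k-c)$ be the zero of $A$, and put
$$\bar Y=\frac Mr\ln\frac{b-c}{x_A}.$$
If $G\ge0$ and $Y<\bar Y$, then $y<b-c$. This means that the cartel outlasts the fringe on the sharing path, which is the case studied by WW.

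The excess flow of the fringe under deterrence is $g_D(s):=g(s;q_D,0)=-q_Dv_X-rv$. It combines two opposite effects. Deterrence delays the profit of the fringe, but it also uses up the stock of the cartel.

**Definition 2.** A state $s_0=(X_0,Y_0)$ with $G(s_0)>0$ is *regular* if $Y_0<\bar Y$ and $g_D\ne0$ on $\Gamma\cap([0,X_0]\times[0,Y_0])$.

**Proposition 4.** (a) *Every point of $\Gamma$ with $Y<\bar Y$ is a limit of regular states.*

(b) *Every state with $G>0$ and $Y<\bar Y$ is regular if*
$$(b-c)(b-k)\le(\alpha-b)(a+c-2k).\tag{5}$$

*Proof.* See Appendix B.2. ∎

**Definition 3.** An *agreement* is a measurable path $(q,Q):[0,\tau]\to[0,M^c]\times[0,M]$ which leads from $s_0$ to a state with $G>0$, and which is followed by the sharing path. It is *acceptable* if, at every $t\le\tau$, the remaining payoffs of the cartel and of the fringe, discounted to $t$, are at least $V(s(t))$ and $v(s(t))$, respectively.

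**Theorem 5.** *Consider an acceptable agreement from a regular state $s_0$, and let $\varepsilon>0$. There are $N_0$ and $\Delta_0>0$ such that, for all $N\ge N_0$ and $\Delta\le\Delta_0$, the game $\mathcal G(N,\Delta)$ has an equilibrium from $s_0$ with the following properties.*

(a) *In each period that starts before $\tau$, the cartel and the fringe extract at the period averages of the agreed rates, and the fringe firms have equal shares.*

(b) *The expected payoffs of the cartel and of the fringe are within $\varepsilon$ of those of the agreement.*

*Proof.* See Appendix B.3. ∎

The mechanism is as follows. At the threshold, the cartel is indifferent to one more period of deterrence, but the fringe is not. Because the deposit is common, any single firm can move the state across the threshold. Its influence on the state is of order $1/N$, but the resulting change in its payoff is comparable with its whole profit for a period. So, it is pivotal, like the shareholders in Bagnoli and Lipman (1988). This creates several equilibria in a thin layer of states. We amplify them into rewards and punishments, in the spirit of Benoît and Krishna (1985), and we extend these to the whole region.

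**Corollary 6.** *For every regular $s_0$ there are $\tau,\gamma,\Delta_0>0$ and $N_0$ such that, for all $N\ge N_0$ and $\Delta\le\Delta_0$, some equilibrium has the following properties. Throughout $[0,\tau]$, the price is at least $k+\gamma$ and every fringe firm leaves at least the fraction $\gamma$ of its capacity idle. The cartel earns at least $V(s_0)+\gamma$, and the fringe earns at least $v(s_0)+\gamma$.*

*Proof.* Consider the constant rates $q=q_1(x(s_0))-\theta$ and $Q=M-\lambda\theta^2$. By (A2) in the Appendix, $h>0$ and $g>0$ near $s_0$ if we first take $\lambda$ large and then $\theta>0$ small. By (3), these rates, kept for a short time, form an acceptable agreement which strictly benefits both sides. Apply Theorem 5, and let $\tau$ be half of that time. ∎

In the continuum model, capacity is never idle at a price above $k$ while $Y>0$. So, even for fixed $\Delta\le\Delta_0$, these equilibria stay away from all continuum equilibria as $N\to\infty$.

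### 4.4 Numerical illustration

We take the calibration of WW: $\alpha=225.5$, $\beta=4.3$, $b=102.5$, $c=18$, $k=62.5$, $r=0.028$ and $Y_0=619.5$. We choose $M=20$ from the range that they examine. Then (1) and (5) hold, and $\bar Y\approx687$. The threshold stock of the cartel is about $744$ billion barrels (Appendix C). Theorem 3 applies to every smaller stock. Theorem 5 applies to every larger one, including the calibrated $X_0=1212$.

## 5 Conclusions and further research

### 5.1 Conclusions

Whether a continuum is a valid model of many small extractors depends on reserves. In our game, if the cartel strictly prefers not to deter the fringe, then sufficiently many rational firms behave exactly as the continuum does. At regular states where it prefers to deter, no increase in the number of firms rules out collusion. Joint output cuts also have a predictable end. By Theorem 3, they cannot continue once reserves have fallen a fixed distance below the threshold.

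### 5.2 Further research

We have not treated irregular states above the threshold, unequal capacities or private randomization. Theorem 5 gives a sufficient condition only, as harsher punishments may sustain further agreements. It would also be useful to compute $N_0$, and to find how much uncertainty about the common stock prevents a firm from being pivotal.

## Appendix A Methodology

### A.1 Properties of the sharing payoffs

*Proof of Lemma 1.* (a) Against a fringe that extracts $M$ until $L$, and for any $z>0$, the cartel earns at most
$$zX+\int_0^Le^{-rt}\pi_1(ze^{rt})\,dt+\int_L^\infty e^{-rt}\pi_0(ze^{rt})\,dt .$$
For $z=x$, equality holds exactly on the sharing path. So, $V$ is the minimum of this expression over $z$. It is concave in $X$, and the envelope theorem gives its derivatives, which are bounded. Integration by parts and (2) give $rV=\pi_1(x)+\nu M$. The formulas for $h$ and $G$ follow.

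(b) An increase in $X$ lowers $x$, so it raises the output of the cartel at all times. An increase in $Y$ does not raise $x$. Hence, it lowers that output only on the added part of $[0,L]$, and there by at most $M$. Total output equals $X$. Thus, the output paths from $s$ and $\tilde s$ differ in $L^1$ by at most $|X-\tilde X|+2|Y-\tilde Y|$. Both claims follow, because $P$ is nonincreasing and $\beta$-Lipschitz.

(c) As a function of $(x,L)$, expression (4) has, for $y\neq b-c$, the partial derivatives
$$\sigma-q_D<0\qquad\text{and}\qquad r\nu M+rx\,(q_0(y)-q_1(y))\ge0.\tag{A1}$$
Moreover, $x$ is strictly decreasing in $X$ and nonincreasing in $Y$.

(d) The first claim holds by the definition of $\pi_1$. For $q\ge q_1(x)$, demand is on its linear part, so $h(s;q,M)\le-\beta(q-q_1(x))^2$. This gives the second claim. On $[q_D-M,q_D]$, the price $P(q+R(q))$ equals $k$, which gives affinity. Beyond $q_D$, the slope is $\alpha-2\beta q-c-x\le-\beta M$, because $q_D>q_1(x)+M$. Finally, if $P(q+Q)\le k$, then $q\ge q_D-M$ and $Q\in[R(q),M]$. On this interval, $h$ is affine in $Q$, and we have just bounded it at both ends. ∎

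For an initial state $s_0$, let $\mathcal K=[0,X_0]\times[0,Y_0]$. We write $q_S=q_1(x)$ and
$$d(q,Q)=\max_{Z\in[0,M]}\,(P(q+Q)-k)(Z-Q).$$
We also put $y_1=2\min\{a,b\}-a-c$, which is the kink of $p_1$, and $y'=\min\{y,y_1\}$.

**Lemma 7.** *Let $G(s_0)>0$ and $Y_0<\bar Y$. For small $\rho\in(0,\gamma_1)$, the set $\mathcal N=\{s\in\mathcal K:X>0,\ G\ge-\rho\}$ is a compact subset of the open quadrant. In a neighborhood of $\mathcal N$, the function $V$ is $C^2$, the gradient of $v$ is locally Lipschitz, and $G_X$, $G_Y$ and $\mu:=\beta M+v_X$ are positive. Where $G\ge0$, we have $\beta q_S>\nu$. At $(q,Q)=(q_S+\theta,M-\kappa)$, with small $|\theta|$ and small $\kappa\ge0$,*
$$h=-\beta\theta^2+\kappa(\beta q_S+\beta\theta-\nu),\qquad g=-\mu\theta+O(\kappa),\qquad d=O(\kappa).\tag{A2}$$

*Proof.* On $\mathcal N$, we have $A(x)\ge-\rho$, so $x\le x_A+\rho/M$. By (1), $x_A<k-c<y_1$. Hence, for small $\rho$, we have $x<y_1$ and $y<b-c$ with uniform margins. In particular, $X$ is bounded away from zero, $q_S>0$ and $k<p_1(x)<b$. At $Y=0$, the gain $G=(k-c-x)q_D-\pi_0(x)$ is uniformly negative. So, $Y$ is bounded away from zero too.

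The functions $q_j$ are Lipschitz below $b-c$. So, by (2), $x$ has a locally Lipschitz gradient and $x_X=-rx/\sigma$. Regularity now follows from Lemma 1(a) and from
$$rv=Mx\int_x^y\frac{p_1(z)-k}{z^2}\,dz,\qquad v_X=-\frac{Mx}{2\sigma}\ln\frac{y'}x .\tag{A3}$$
The second inequality in (A1) is strict for $y<b-c$, so $G_X,G_Y>0$. Since
$$2\beta\sigma\ge2\beta(q_1(x)-q_1(y))=y'-x>x\ln(y'/x),$$
we get $\mu>0$.

The function $z\mapsto(\alpha-\beta z-c-x)z$ decreases on $[q_S+M,q_D]$, and $\pi_1(x)=\beta q_S^2$. Thus, $G\ge0$ implies
$$\nu M\le A(x)<\beta q_S(q_S+M)-\beta q_S^2=\beta q_SM .$$
Differentiating $v$ along the sharing path gives $g(s;q_S,M)=0$. Then (A2) follows by substitution. ∎

### A.2 The fringe game within one period

We multiply the rate and the payoff of each firm by $N$. If all firms choose $Q$ and one deviates to $Z$, then the aggregate becomes $\tilde Q=Q+(Z-Q)/N$. The next lemma adapts the Cournot potential of Bergstrom and Varian (1985).

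**Lemma 8.** *Suppose that a firm with rate $Z$ earns $Z\varphi(Q)+w(Q)$ at the aggregate $Q$, where $\varphi$ is nonincreasing and $w$ is arbitrary. Put*
$$\Phi(Q)=Q\varphi(Q)+w(Q)+(N-1)\int_0^Q\varphi .$$
*If $Q$ maximizes $\Phi$ over the points of $[0,M]$ within $M/N$ of $Q$, then the symmetric profile $Q$ is a Nash equilibrium.*

*Proof.* We have $Z=\tilde Q+(N-1)(\tilde Q-Q)$ and $(\tilde Q-Q)\varphi(\tilde Q)\le\int_Q^{\tilde Q}\varphi$. So, a deviation gains at most $\Phi(\tilde Q)-\Phi(Q)$. ∎

**Lemma 9.** *Fix a state with $Y>0$ and a schedule. Let each firm receive $v(s')/N$ at the end of the period, where $s'$ is the state reached.*

(a) *The game between the firms has a symmetric pure equilibrium.*

(b) *Fix $\eta_0>0$, and let $N$ be large and $\Delta$ small. If $Q<M$ and the price exceeds $k+\eta_0$ at some moment of the period, then a firm with the smallest rate gains by raising it slightly.*

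*Proof.* Let $T=T(Q)$ be the length of the period.

(a) The payoffs have the form of Lemma 8, with the continuous functions
$$\varphi(Q)=\int_0^{T}e^{-rt}(p-k)\,dt,\qquad w(Q)=e^{-rT}v(s')\ge0 .$$
Consider those $Q$ for which the common deposit runs dry at a price below $k$. Since the schedule is nonincreasing, they form an upper interval, on which $\varphi<0$ and $w=0$. Below this interval, $\varphi$ is nonincreasing.

If the interval is empty, apply Lemma 8. Otherwise, let $Q^\circ$ be its infimum, and replace $\varphi(Q)$ by $\varphi(Q^\circ)-(Q-Q^\circ)<0$ for $Q>Q^\circ$. Lemma 8 gives an equilibrium of the modified game. Its payoffs are nonnegative, so $Q\le Q^\circ$. In the original game, deviations beyond $Q^\circ$ yield at most zero. Hence, it is an equilibrium there too.

(b) The price exceeds $k+\eta_0/2$ throughout the period. Let a firm with $q^i\le Q/N$ raise its rate by a small $e$. To first order, the additional sales bring at least $eT\delta\eta_0/2$, and the fall in price costs at most $eT\beta M/N$.

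If the common deposit does not run dry, the continuation payoff falls by at most $eT\operatorname{Lip}(v)/N$. If it does, the period shortens by at most $eT/Q$, which costs at most $eT(b-k)/N$. In both cases, the net gain is positive for large $N$. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 3

By Lemma 1(c,d), we can choose $\eta_0\in(0,p_1(0)-k)$, depending only on $\rho$ and the parameters, so that $h<0$ whenever $s\in\mathcal K$, $X>0$ and $p\le k+\eta_0$. The *sharing schedule* is $t\mapsto q_1(\min\{xe^{rt},b-c\})$, or zero if $X=0$. It is admissible, and it keeps the price above $k+\eta_0$.

Suppose that the continuation payoffs are those of the sharing path. By Lemma 9(b), any equilibrium reply to any schedule satisfies
$$Q=M\quad\text{or}\quad p\le k+\eta_0\text{ throughout the period}.\tag{B1}$$
This has three consequences.

- By (3), the cartel earns at most $V(s)$. By Lemma 1(a), equality holds only on the sharing path.
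- The reply to the sharing schedule is $Q=M$, and it gives the cartel $V(s)$.
- The fringe earns at most $v(0,Y)$, because it sells at a rate of at most $M$ and at prices of at most $P(M)$.

**Existence.** After every history, prescribe the sharing schedule and the replies from Lemma 9(a). By the above, no one-period deviation is profitable. At most two periods are shorter than $\Delta$, so the one-shot deviation principle applies.

**Uniqueness.** Call a state *settled* if all equilibria from it yield the sharing path. States with $Y=0$ are settled. We apply the following induction first to $\{0\}\times[0,Y_0]$, and then to $\mathcal K$.

Fix $N$ and $\Delta$, and take a small $\varepsilon>0$. Suppose that the states with $X+Y<n\varepsilon$ are settled, and consider $s$ with $X+Y<(n+1)\varepsilon$. Call a period *slow* if it ends at a state not yet known to be settled. A slow period has length $\Delta$. All slow periods that follow $s$ together extract less than $\varepsilon$.

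A period which is not slow remains so if a firm raises its rate slightly. Thus, (B1) and its consequences apply to every equilibrium reply that does not give a slow period. It follows that, if the first period is slow, the cartel and the fringe earn at most
$$\delta V(s)+C\varepsilon\qquad\text{and}\qquad\delta v(0,Y)+C\varepsilon,\tag{B2}$$
respectively, where $C$ does not depend on $n$ or $\varepsilon$.

*Case 1: $E(s)\ge\sqrt\varepsilon$.* In a full period, the sharing schedule extracts at least $\sqrt\varepsilon\min\{1,M\Delta/Y_0\}>\varepsilon$. So, it cannot give a slow period, and it secures $V(s)$. By Lemma 1(a), $V(s)\ge\sqrt\varepsilon\,V(s_0)/X_0$. For small $\varepsilon$, (B2) therefore excludes a slow period on the equilibrium path.

*Case 2: $E(s)<\sqrt\varepsilon$.* We show that no equilibrium reply, to any schedule, gives a slow period. Otherwise, $Q<\varepsilon/\Delta$ and $q\le\varepsilon/\Delta+\Lambda\Delta$. Let a firm with the lowest payoff switch to $m=M/N$. The price is then at least $P(M)$.

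If $Y\le2m\Delta$, this firm obtains at least $Y/2$ of the resource, and it earns at least $\delta(P(M)-k)Y/2$. Before the deviation, it earned at most $(b-k)Y/N$. This is a contradiction for large $N$.

If $Y>2m\Delta$, the deviation leads to a settled state. By Lemma 1(b), it yields at least
$$\delta(P(M)-k)m\Delta+\frac\delta N\Bigl(v(0,Y)-\beta M\sqrt\varepsilon-\operatorname{Lip}(v)(m\Delta+\varepsilon)\Bigr).$$
If $N>2\operatorname{Lip}(v)/(P(M)-k)$ and $\varepsilon$ is small, this exceeds $(\delta v(0,Y)+C\varepsilon)/N$. By (B2), the deviation is again profitable.

In both cases, after each outcome of the lottery, the cartel earns at least $V(s)$ and the first period is not slow. So, $s$ is settled. As $\varepsilon$ does not depend on $n$, finitely many steps complete the proof. ∎

### B.2 Proof of Proposition 4

By (A3), on $\Gamma\cap\{Y<\bar Y\}$ we have
$$g_D=\frac{Mx}2\int_x^{y'}\frac{(q_D/\sigma-1)z-(a+c-2k)}{z^2}\,dz-Mx\int_{y'}^y\frac{p_1(z)-k}{z^2}\,dz .$$

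(b) We have $\sigma\ge q_0(y)\ge(\alpha-b)/\beta$, so $q_D/\sigma-1\le(b-k)/(\alpha-b)$. Since $z<b-c$, condition (5) gives $g_D<0$.

(a) By (A1), $x$ and $y$ strictly increase with $L$ along this part of $\Gamma$. They satisfy $A(x)/x=(\pi_0(y)-\pi_1(y))/y$, so $x$ is a piecewise algebraic function of $y$. The formula above has the form $g_D=f_1\ln(y'/x)+f_2$, where $f_1>0$ and $f_2$ are piecewise algebraic.

The ratio $y'/x$ equals $e^{rL}$ or $y_1/x$, so it is not constant on any arc. The logarithm of a nonconstant algebraic function is not algebraic. Hence, $g_D\ne0$ on a dense subset of this part of $\Gamma$.

Let $(X,Y)$ belong to that subset. By strict monotonicity of $G$, the set $\Gamma\cap([0,X+e]\times[0,Y])$ shrinks to $(X,Y)$ as $e\downarrow0$. Thus, $(X+e,Y)$ is regular for small $e>0$. ∎

### B.3 Proof of Theorem 5

We take $\mathcal N$ from Lemma 7. The symbol $o(1)$ refers to the joint limit $N\to\infty$, $\Delta\to0$. The constants $C$ and $\gamma>0$, and those in $O(\cdot)$, do not depend on $N$ or $\Delta$. They may change from line to line.

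We write the payoffs of the cartel and of the fringe at $s$ as $V(s)+\Delta U$ and $v(s)+\Delta u$, and we work with the *pair* $(U,u)$. A period that starts in $\mathcal N$ has full length. Given a schedule $q$ and an aggregate $Q$, let $s'$ be the next state, and put
$$H(q,Q)=\frac1\Delta\int_0^\Delta e^{-rt}h\,dt,\qquad\varphi(Q)=\frac1\Delta\int_0^\Delta e^{-rt}(p-k)\,dt,\qquad w(Q)=\frac{\delta v(s')-v(s)}\Delta .$$
If the continuation pair is $(U',u')$, then
$$U=H(q,Q)+\delta U',\qquad u=Q\varphi(Q)+w(Q)+\delta u'.\tag{B3}$$
Here $H=h+O(\Delta)$ and $Q\varphi+w=g+O(\Delta)$, with $h$ and $g$ evaluated at $(s;q(0),Q)$. The functions $H$, $\varphi$ and $w$ are uniformly Lipschitz in $Q$, and $H(q,M)\le0$. Apart from its effect on $u'$, a deviation gains a firm at most $d(q(0),Q)+o(1)$. We denote by $\Phi$ the potential of Lemma 8 for these $\varphi$ and $w$.

#### Step 1: the threshold of the finite game

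Fix a small $\eta_1>0$, and consider schedules with $|q(0)-q_D|\le\eta_1$. For them, the price is below $b$ and
$$\Phi'(Q)=N\varphi(Q)+Q\varphi'(Q)-\delta v_Y(s').$$
This function has slope $-\beta N(1+o(1))$ in $Q$, and it is uniformly Lipschitz in $s$. So, $\Phi$ has a unique maximizer $Q^*(s,q)=R(q(0))+o(1)$ on $[0,M]$, whose Lipschitz constant in $s$ is $O(1/N)$. Define
$$\hat G(s)=\max_{|q(0)-q_D|\le\eta_1}H(q,Q^*(s,q)),\qquad\xi(s)=\hat G(s)/\Delta$$
on $\mathcal N$, and put $\xi=-\infty$ on $\mathcal K\setminus\mathcal N$. The maximum exists by the Arzelà–Ascoli theorem.

By Lemma 1(d) and $\rho<\gamma_1$, the function $h(s;q,R(q))$ has positive slope just to the left of $q_D$ and negative slope to the right. Hence, $\hat G=G+o(1)$, and the maximizing schedules equal $q_D+o(1)$.

Take $s,\tilde s\in\mathcal N$ at distance $O(\Delta)$, and use a maximizer for each of them at the other. Since $h$ is $C^1$ in $s$, we obtain
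$$\hat G(s)-\hat G(\tilde s)=\nabla G(s)\cdot(s-\tilde s)+o(1)|s-\tilde s|.$$
Thus, $\xi$ is strictly increasing in both stocks on $\mathcal N$. In a period that starts at $\xi(s)\ge0$,
$$\xi(s')=\xi(s)-\ell(q(0),Q)+o(1),\qquad\ell(q,Q):=qG_X+QG_Y.\tag{B4}$$

*Sharing is an equilibrium on $\{\xi\le0\}$.* The state cannot leave this set, so we can repeat the existence argument of B.1. Outside $\mathcal N$, it is unchanged. In $\mathcal N$, we have $G\le o(1)$. Schedules with $|q(0)-q_D|\le\eta_1$ are answered by $Q^*$, which gives $H\le\hat G\le0$. Other schedules are answered as in Lemma 9(a). Then $Q=M$ or $p\le k+o(1)$, and Lemma 1(d) gives $H\le0$.

*Payoffs from one period of deterrence.* Let $\mathcal D(s)$ be the set of pairs obtained from a maximizing schedule, the reply $Q^*$ and the continuation $(0,0)$. These pairs have the form $(\hat G(s),\,g_D(s)+o(1))$, and $\mathcal D$ has a closed graph.

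At a maximizing schedule,
$$Q^*=0\qquad\text{and}\qquad\Phi'(0)=0.\tag{B5}$$
Indeed, suppose that $Q^*>0$. Adding a small constant $e$ to the schedule lowers $Q^*$ by $(1+o(1))e$. This raises $H$, because the slope to the left of $q_D$ is positive. If $Q^*=0$ and $\Phi'(0)<0$, then subtracting a small constant keeps $Q^*=0$ and raises $H$.

Let $\bar q$ be the mean of a maximizing schedule. Since the schedule is Lipschitz, (B5) gives
$$\frac{1-\delta}{r\Delta}\,\beta(q_D-\bar q)=\frac\delta N\,v_Y(X-\Delta\bar q,Y)+O(\Delta^2).$$
So, the means at two states at distance $O(\Delta)$ differ by at most $C|s-\tilde s|+C\Delta^2$. The corresponding payoff $u=w(0)$ is uniformly Lipschitz in $(s,\bar q)$, because $\nabla v$ is Lipschitz. Therefore, for such states,
$$|u-\tilde u|\le C|s-\tilde s|+C\Delta^2\quad\text{if }(U,u)\in\mathcal D(s),\ (\tilde U,\tilde u)\in\mathcal D(\tilde s).\tag{B6}$$

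#### Step 2: self-generation

We use the method of Abreu, Pearce and Stacchetti (1990). Consider a bounded family of sets $W(s)\subset\mathbb R^2$, $s\in\mathcal K$, possibly empty, with $W(s)=\{(0,0)\}$ for $\xi(s)<0$. At a state with $\xi(s)\ge0$, we use the following terms.

- A *play* consists of a schedule, a symmetric profile $Q$ and a pair in $W(s')$. Its payoff is (B3).
- A play is *enforceable* if each deviation of one firm is made unprofitable by some pair from $W$ at the state to which it leads.
- A pair is *generated* if it is the payoff of an enforceable play, and every schedule belongs to an enforceable play that gives the cartel no more.

The family is *self-generating* if, for $\xi(s)\ge0$, each pair in $W(s)$ is a convex combination of generated pairs.

From now on, $W$ is the union of all self-generating families. It is bounded by $C/(1-\delta)$ and self-generating. By maximality, it has convex values and contains every pair that it generates. By Step 1, it contains $(0,0)$ at $\xi=0$. Its graph is closed. Indeed, schedules form a compact set, (B3) is continuous, and convex combinations need at most three points, so the closure of $W$ is self-generating.

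If $W$ has no empty values, then each of its pairs is an equilibrium payoff. To see this, realize convex combinations by lotteries and follow the generating plays recursively. Use an arbitrary pair after simultaneous deviations, and use the sharing equilibrium once $\xi<0$. The one-shot deviation principle then applies.

We need three rules. The first follows from the definitions, and the second also uses the closed graph.

**(R1)** If $(U,u)\in W(s)$, then every enforceable play at $s$ that gives the cartel at least $U$ has its payoff in $W(s)$.

**(R2)** Suppose that a set of enforceable plays at $s$ contains a play for every schedule. Then a play in its closure which is best for the cartel has its payoff in $W(s)$.

For the third rule, call $\{Q\in[0,M]:|Q-R(q(0))|\le M/2\}$ the *window* of a schedule. In the window, $q(0)+Q\ge M/2$. So, $\xi$ falls by at least a constant $\ell_0>0$.

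**(R3)** At the states reached from the window, let $W'\subset W$ have nonempty values, a closed graph and $|u'|\le C$. A *potential reply* maximizes $\Phi(Q)+\delta u'$ over the window and over $W'(s')$. Every potential reply has $Q=R(q(0))+o(1)$ and is enforceable.

Indeed, the objective divided by $N$ differs by $o(1)$ from $\int_0^Q(P(q(0)+z)-k)\,dz$, whose only maximizer is $R(q(0))$. So, unilateral deviations stay in the window, and Lemma 8 applies.

#### Step 3: a punishment for the cartel near the threshold

In Steps 3–5, $\xi$ is bounded, so the states approach $\Gamma$. Passing to subsequences, we assume that they converge to some $\bar s\in\Gamma\cap\mathcal K$. So do their successors over a bounded number of periods.

We evaluate $h$, $g$, $\ell$, $q_S$, $\mu$ and $g_D$ at $\bar s$, and we write $\ell_D=\ell(q_D,0)$ and $\ell_S=\ell(q_S,M)$. All constants can be chosen uniformly in $\bar s$, since $\Gamma\cap\mathcal K$ is compact and $s_0$ is regular. We fix a small $\epsilon<\min\{\ell_0,\ell_D\}/4$, and then $\eta>0$ much smaller than $\epsilon$. By Lemma 1(d) and (A2),
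$$h(q,R(q))\le0,\quad\text{with equality only at }q_S\text{ and }q_D.\tag{B7}$$

*Claim.* If $\xi(s)$ is bounded above, then $W(s)$ contains a pair with $U=o(1)$ and $u=O(1)$. If $\xi(s)<\ell_D-\epsilon/2$, this pair can also be taken with $u\le\max\{g_D,0\}+o(1)$.

The claim holds for $\xi<0$. We proceed by induction in steps of $\ell_0$. Apply (R3) with the pairs that satisfy the bounds of the induction hypothesis, and then apply (R2). By (B7), every schedule gives the cartel at most $o(1)$, while the constant schedule $q_S$ gives it $o(1)$.

Hence, the best play has $U=o(1)$, and its rates are within $o(1)$ of $(q_S,M)$ or of $(q_D,0)$. In the first case, $u=u'+o(1)$. In the second, $u=g_D+u'+o(1)$, and (B4) gives $u'=0$ if $\xi(s)<\ell_D-\epsilon/2$. This proves the claim.

#### Step 4: pivotal firms create several equilibria

For open intervals $J$ and $I$, let $\mathsf T(J,I,[U_-,U_+])$ denote the following statement.

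> For all $\xi^\circ\in J$ and $u^\circ\in I$, if $\xi(s)=\xi^\circ+o(1)$, then $W(s)$ contains a pair with $u=u^\circ+o(1)$ and $U_--o(1)\le U\le U_++o(1)$.

We prove $\mathsf T(J,I,[0,1])$ for some nonempty $J\subset(0,\infty)$ and $I$. Note first that $\mathcal D(s)\subset W(s)$ at $\xi(s)=0$, by (R1).

**Case $g_D>0$.** Let $J=(\ell_D-2\epsilon,\ell_D-\epsilon)$. Prescribe $Q=0$, the constant schedule $q$ for which $\xi(s')=0$ exactly, and a continuation from $\mathcal D(s')$. By (B4), $G_X(q_D-q)\in(\epsilon,2\epsilon)$.

A firm that extracts gains at most $C\epsilon$ in the current period. However, it moves the state to $\xi<0$, and so it loses $g_D+o(1)$. Thus, the play is enforceable.

The play gives $U\in[\gamma\epsilon,1]$ and $u\ge2g_D-C\epsilon$. By Step 3 and (R1), this pair is in $W(s)$. Mixing it with the pair from Step 3 proves the statement with $I=(g_D,3g_D/2)$.

**Case $g_D<0$.** On $\{\xi\le\ell_D-\epsilon\}$, let $W_1(s)$ consist of $(0,0)$ if $\xi\le0$, together with $\mathcal D(s)$ if $\xi\ge0$. This family has a closed graph, and all its pairs have $u\le0$ and $0\le U=O(\Delta)$.

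*(i) A bound for the cartel.* Suppose that $W_1\subset W$ at all states reached from the windows at $s$. We show that potential replies based on $W_1$ give
$$U\le\max\{0,\ \hat G(s)-\ell_0\Delta/2\}\quad\text{whenever }|q(0)-q_D|>\eta.\tag{B8}$$
If also $|q(0)-q_S|>\eta$, then $U\le-\gamma$ by (B7).

Otherwise, the price is bounded away from $k$ from above, so $\Phi'\ge\gamma N$ on the window. Compare the reply with $Q=M$. If $Q=M$ leads to $\xi\le0$, then it admits the best continuation $u'=0$. Hence, the reply is $Q=M$ and $U\le0$. If $Q=M$ leads to $\xi>0$, then so does every smaller $Q$, and (B6) gives
$$\gamma N(M-Q)\le C\Delta(M-Q)+C\Delta^2 .$$
So, $M-Q=O(\Delta^2)$, and $U\le C\Delta^2+\hat G(s')\le C\Delta^2+\hat G(s)-\ell_0\Delta$. This proves (B8).

*(ii) $W_1\subset W$.* We use induction in steps of $\ell_0$. Let $0\le\xi(s)\le\ell_D-\epsilon$. A schedule with $|q(0)-q_D|\le\eta$ leads to $\xi<0$ for every $Q$. So, $Q^*$ is enforceable, and it gives the cartel at most $\hat G(s)$, with equality at maximizing schedules. By (B8), the other schedules give no more. Thus, the pairs in $\mathcal D(s)$ are generated.

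Now let $J=(\ell_D+\epsilon,\ell_D+2\epsilon)$ and $\xi(s)\in J$. All windows lead to $\xi<\ell_D-\epsilon$, so (B8) applies. We construct two pairs in $W(s)$.

*(iii) The fringe resists deterrence.* Let $|q(0)-q_D|\le\eta$. Prescribe the aggregate $Q$ for which $\xi(s')=0$ exactly, and the continuation $(0,0)$. By (B4), $G_YQ\in[\epsilon/2,3\epsilon]$. So, the price lies between $k-C\epsilon$ and $k-\gamma\epsilon$.

A deviation to $Z>Q$ leaves $u'=0$, and it gains at most $(Z-Q)(\varphi(Q)+C/N)<0$. A deviation to $Z<Q$ saves at most $C\epsilon^2+o(1)$. However, it leads to $0<\xi=o(1)$, where we use a continuation with $u'=g_D+o(1)$. So, the play is enforceable. Since $\beta q_D>\nu$, it gives the cartel $U\le C\eta-\gamma\epsilon+o(1)$, which is negative and bounded away from zero.

Answer all other schedules by potential replies, and apply (R2). The constant schedule $q_S$ gives $U=o(1)$. Hence, the best play has rates $(q_S,M)+o(1)$. We obtain a pair in $W(s)$ with
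$$U=o(1),\qquad U\le\hat G(s)-\gamma\Delta,\qquad u\ge g_D-o(1),\tag{B9}$$
where the second relation follows from (B8) and $\hat G(s)\ge\ell_D\Delta$.

*(iv) The fringe yields.* Take a maximizing schedule for $\hat G(s)$ and a potential reply $Q=o(1)$. Both $Q$ and $0$ lead to states with $0<\xi<\ell_D-\epsilon$. By (B5) and (B6),
$$\beta NQ^2/4\le\Phi(0)-\Phi(Q)\le C\Delta Q+C\Delta^2 .$$
So, $Q=O(\Delta/\sqrt N)$. The play gives
$$U=o(1),\qquad U\ge\hat G(s)-o(\Delta),\qquad u=2g_D+o(1).$$
By (B9) and (R1), this pair is in $W(s)$. Mixing the two pairs proves the statement with $I=(2g_D,g_D)$.

#### Step 5: amplification

Let $I=(u_-,u_+)$, and consider constant rates $(q,Q)$ with $d<u_+-u_-$ and $U_-+h>0$. Then
$$\mathsf T(J,I,[U_-,U_+])\ \Longrightarrow\ \mathsf T\bigl(J+\ell,\ (u_-+d+g,\ u_++g),\ [U_-+h,\ U_++h]\bigr).\tag{B10}$$
Indeed, to obtain $u^\circ$, prescribe these rates and a continuation with $u'=u^\circ-g+o(1)$. Punish a deviating firm with a value from $I$ below $u^\circ-g-d$. This is possible because a deviation changes $\xi$ by $o(1)$. The cartel complies by Step 3 and (R1).

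Fix a small $\kappa>0$. By (A2), the rates $(q_S,M-\kappa)$ have a small $d$ and an excess flow $h=:h_0\in(0,1)$. Applying (B10) once to the result of Step 4 gives $\mathsf T(J_1,I_1,[h_0,h_0+1])$ for some nonempty $J_1$ and $I_1$.

Next, apply (B10) $n$ times with the rates $(q_S+\theta,M)$, where $|\theta|$ is small, so that $d=0$. If $n\beta\theta^2<h_0$, we obtain
$$\mathsf T\bigl(J_1+n\ell_S+G_Xn\theta,\ \ I_1-\mu n\theta,\ \ [0,2]\bigr).$$
Fix $\xi_1\in J_1$ and a large number $B$. Given $\xi^\circ$, choose $n$ so that $\xi^\circ-\xi_1-n\ell_S\in[B,B+\ell_S]$, and define $\theta$ by
$$G_Xn\theta=\xi^\circ-\xi_1-n\ell_S .$$
As $\xi^\circ\to\infty$, the product $n\theta$ stays bounded. So, $\theta\to0$ and $n\theta^2\to0$, and the construction is valid for all large $\xi^\circ$. It shifts $u$ down by at least $\mu B/G_X$. Using $[-B-\ell_S,-B]$ instead shifts $u$ up by at least the same amount. By convexity, for every $K'$ there is $\xi'$ such that
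$$\mathsf T\bigl((\xi',\infty),(-K',K'),[0,2]\bigr).$$

Finally, apply (B10) $\lceil6/h_0\rceil$ times with the rates $(q_S,M-\kappa)$. This raises $U_-$ to at least $6$, and it moves the ends of $(-K',K')$ by amounts independent of $K'$. Taking convex hulls, we conclude as follows.

*For every $K$ there is $\xi^*>0$ such that, for every $\xi^{**}>\xi^*$, all large $N$ and all small $\Delta$,*
$$[3,5]\times[-K-1,K+1]\subset W(s)\quad\text{whenever }\xi^*\le\xi(s)\le\xi^{**}.\tag{B11}$$
This holds uniformly in $s$, since a sequence of counterexamples would have a subsequence along which $s$ and $\xi(s)$ converge.

#### Step 6: extension to the whole region

Fix $K>\max d+1$, and take $\xi^*$ from (B11). Let $\bar\ell$ bound the fall of $\xi$ in one period. We show that there is $\zeta_0>0$ such that, for all $\zeta\in[0,\zeta_0]$,
$$\zeta\xi(s)(1,1)+[3,4]\times[-K,K]\subset W(s)\quad\text{whenever }\xi(s)\ge\xi^*.\tag{B12}$$

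For $\xi\le\xi^*+\bar\ell$, this follows from (B11) if $\zeta_0(\xi^*+\bar\ell)\le1$. For larger $\xi$, all successors have $\xi\ge\xi^*$. So, it suffices to show that the boxes in (B12) generate themselves there. We describe a pair by its offset $z$ from $\zeta\xi(1,1)$, and we evaluate coefficients at $s$.

*Deviations of the cartel.* Answer any schedule by $Q=M$ and the offset $(3,K)$. Punish a deviating firm with the offset $(3,-K)$. This play is enforceable. Since $H(q,M)\le0$, it gives the cartel at most $\zeta\xi(s)+3$.

*The prescribed play.* By (A2), we can fix $\lambda$ so that the rates $(q_S\pm\theta,M-\lambda\theta^2)$ have $\theta^2\le h\le C\theta^2$ for all small $\theta>0$. Take $\theta$ small, and then take $\zeta_0$ much smaller than $\theta^2$. Given a target offset $z\in[3,4]\times[-K,K]$, prescribe
$$q=\begin{cases}q_S+\theta&\text{if }z_2\le0,\\ q_S-\theta&\text{if }z_2>0,\end{cases}\qquad Q=\begin{cases}M&\text{if }z_1\le7/2,\\ M-\lambda\theta^2&\text{if }z_1>7/2.\end{cases}$$

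By (B4), $\xi(s)/\delta-\xi(s')$ is bounded. So, by (B3), the continuation offset that delivers the target exactly is
$$z'=z-(h,g)+O(\zeta)+o(1).$$
If $z_1\le7/2$, then $h=-\beta\theta^2$. Otherwise, $\theta^2\le h\le C\theta^2$. Thus, $z_1'\in[3,4]$. Likewise, $g=\mp\mu\theta+O(\theta^2)$ gives $z_2'\in[-K+\mu\theta/2,\,K]$. A deviation gains a firm at most $O(\theta^2)+o(1)$, so the offset $(3,-K)$ deters it. Hence, the target is generated, which proves (B12).

By Step 3 and (B12), $W$ has no empty values. So, all its pairs are equilibrium payoffs.

#### Step 7: enforcing an agreement

Let $n=\lceil\tau/\Delta\rceil$, and fix a small $\zeta\in(0,\zeta_0]$. In the first $n$ periods, prescribe the period averages of the agreed rates. They converge to the agreed rates in $L^1$. So, states and accumulated profits converge uniformly.

At the state $s_n$ reached after these periods, prescribe the pair $\zeta\xi(s_n)(1,1)+(3,0)$ from (B12). In the original units, it gives each side a bonus of $\zeta G(s(\tau))+o(1)$ over the sharing payoff.

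The agreement is acceptable. So, at the beginning and at the end of each of the $n$ periods, both coordinates of the remaining pair are at least
$$\frac{e^{-r\tau}\zeta G(s(\tau))-o(1)}{\Delta},$$
which tends to infinity. On the other hand, a deviation gains a firm only $O(1)$ in the current period. Moreover, (B12) with $\zeta=0$ gives $(3,0)\in W$ at all states on the path and at their successors.

By backward induction and (R1), each prescribed play is enforceable and has its payoff in $W$. This proves (a). Taking $\zeta G(s(\tau))<\varepsilon/2$ proves (b). ∎

## Appendix C Calculations for the numerical illustration

For the data of Subsection 4.4, $a=139.5$. Condition (1) reads $107<139.5<142.5$, and condition (5) reads $3380\le3997.5$. We have $y_1=47.5$ and, for $x<y_1$,
$$A(x)=\frac{163\,(44.5-x)}{4.3}-\frac{(121.5-x)^2}{17.2}.$$
Hence, $x_A\approx32.3$ and $\bar Y\approx687$.

For $47.5\le y\le84.5$, we have $\pi_0(y)-\pi_1(y)=20\,(84.5-y)$. At $Y_0=619.5$, $e^{rL}\approx2.380$. So, (4) vanishes at $x\approx23.15$ and $y\approx55.1$. Then (2) gives $X\approx744$.
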